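\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\blk}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Weak C-detectability of State Machines for All Numbers of Tokens Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
C-detectability asks whether an observer that starts at an unknown reachable marking of a labeled Petri net can come to tell the crucial markings from all others. We show that its weak and periodically weak types cannot be verified once for all numbers of tokens. This is so even for strongly connected state machines, in which tokens never interact, with every marking crucial. Such a machine is periodically weakly detectable exactly up to a threshold number of tokens. We transform any two-counter machine that runs for $\theta$ steps, $1\le\theta\le\infty$, into a state machine with threshold $2\theta+1$ for both types. The state machine is deterministic, has two labels and has no unobservable transitions. For this class, detectability for all numbers of tokens is therefore undecidable and has no computable cutoff. For one token the problem is known to be polynomial. We prove that it is PSPACE-complete for every fixed number $k\ge2$ of tokens, and EXPSPACE-complete when $k$ is part of the input, even in unary.
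\end{abstract}

\section{Introduction}
The supervisor of a discrete event system rarely sees the state of the plant. It sees events, several of which may carry the same label, and it may be switched on when the plant is already running. Detectability, introduced for finite automata by Shu, Lin and Ying \cite{shu}, asks whether the state can be recovered nevertheless. Its strong types require this along all trajectories and its weak types along some. For automata, the weak types are PSPACE-complete \cite{zhang}.

For labeled Petri nets with a known initial marking, Masopust and Yin \cite{my} proved that strong detectability is decidable and weak detectability is not; see also \cite{zg}. Their reduction uses unbounded nets in which tokens synchronize. Lan, Tong, Guo and Seatzu \cite{lan} defined C-detectability, in which only given crucial markings have to be identified, and let the observation begin at any reachable marking. They verify its four types in bounded nets with the observer of the basis reachability graph (BRG).

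That observer has to be rebuilt whenever tokens are added. One would prefer a structural criterion that settles the property for all numbers of tokens at once. Strongly connected \emph{state machines} are the first class in which to look for one. Their tokens walk independently on a finite graph, like vehicles whose sensors report an event but not the vehicle that caused it. With $k\ge1$ tokens the net is live, bounded and reversible, and its reachability set is given by one equation. Under the assumption of \cite{lan}, the observer initially knows $k$ and nothing else about the marking.

Known results suggest that this case should be decidable. For one token on a deterministic, fully observable machine, the question is whether a strongly connected partial automaton has a synchronizing word, and this takes polynomial time \cite{tc,bfrs}. Bertrand \emph{et al.} \cite{pop} considered a controller that sees $k$ copies of an automaton and sends every letter to all of them. Whether it can gather the copies in a target state for every $k$ is decidable, with a doubly exponential cutoff.

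We show that the question for an observer is undecidable. Our results, stated with all markings crucial, are the following.
\begin{itemize}
\item Every strongly connected state machine has a \emph{capacity}: it is periodically weakly detectable with $k$ tokens iff $k$ does not exceed the capacity. If the capacity is finite, the uncertainty left by any observation grows linearly with $k$ (Theorem~\ref{th:cap}). The strong types fail for all $k\ge2$ if there are at least two places.
\item It is undecidable whether a strongly connected state machine is weakly, or periodically weakly, detectable for every $k$. This holds for deterministic machines with two labels and no unobservable transitions (Corollary~\ref{co:und}).
\item For the same class, both properties are PSPACE-complete for each fixed $k\ge2$ and EXPSPACE-complete for $k$ in the input (Theorem~\ref{th:cx}). The shortest observation that determines the marking can be doubly exponentially long.
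\end{itemize}
The undecidability and hardness results also hold for a proper crucial set given by one linear constraint.

Several ingredients are borrowed. Letting alternative runs catch an error in a proposed counter computation goes back to Jan\v{c}ar \cite{jancar} and Hirshfeld \cite{hirshfeld}; the latter proved trace equivalence undecidable for unbounded nets with forks but without synchronization. Bounding the length of that computation by a parameter follows Almagor \emph{et al.} \cite{abht}. Duplicating a net to keep it ambiguous is used in \cite{my}. EXPSPACE-hardness is known for expressions with interleaving \cite{ms} and for weak detectability of synchronized automata \cite{mymod}, and we use the customary encoding of Turing machines. In those settings the reduction can prescribe a control process. Here all tokens are alike, and any of them may start anywhere or stay idle. The main new step, Lemma~\ref{le:back}, shows that two labels nevertheless force the tokens to move in lockstep if they are ever to be located.

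Section~\ref{se:pre} fixes the notation, and Section~\ref{se:det} introduces the capacity. Section~\ref{se:ver} contains the construction and the main theorems. Section~\ref{se:con} concludes.

\section{Preliminaries and Background}\label{se:pre}

\subsection{Automata}
A \emph{two-counter machine} has finitely many locations, one of them initial, and a set of \emph{rules} $(l,op,l')$, where $op$ is $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$ with $i\in\{1,2\}$. A $\mathrm{dec}_i$ rule needs counter $i$ to be positive, and a $\mathrm{zero}_i$ rule needs it to be zero. A location has no outgoing rule, or one $\mathrm{inc}_i$ rule, or one $\mathrm{dec}_i$ and one $\mathrm{zero}_i$ rule. Thus there is a unique maximal computation from the initial location with both counters zero. Whether it is infinite is $\Pi^0_1$-complete, that is, equivalent to the complement of the halting problem \cite{minsky}.

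Whether a nondeterministic finite automaton accepts all nonempty words is PSPACE-complete \cite{meyer}. Nondeterminism does not enlarge PSPACE or EXPSPACE \cite{savitch}.

\subsection{Petri Nets}
We use the standard notation of \cite{murata,lan}. A \emph{labeled Petri net} (LPN) is $G=(N,M_0,E,\ell)$, where $N=(P,T,Pre,Post)$ is a net with $m$ places, $M_0$ is the initial marking, and $\ell:T\to E\cup\{\eps\}$. Transitions labeled $\eps$ are \emph{unobservable}. As in \cite{lan}, they are assumed to induce an acyclic subnet. We write $M[\sigma\rangle M'$ if firing $\sigma$ at $M$ yields $M'$, and $R(N,M_0)$ for the reachability set. The marking with $k$ tokens in $p$ and none elsewhere is $k\cdot p$.

Since observation may begin at any reachable marking, the \emph{estimate} after $w\in E^*$ is
\[
\C(w)=\{M'\mid \exists M\in R(N,M_0),\sigma: M[\sigma\rangle M',\ \ell(\sigma)=w\}.
\]
The word $w$ is an \emph{observation} if $\C(w)\ne\emptyset$. An \emph{infinite observation} is the label of an infinite firing sequence from a reachable marking. By definition,
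\begin{equation}\label{eq:suffix}
\C(vw)\subseteq\C(w).
\end{equation}

\subsection{State Machines}
In a \emph{state machine} every transition has exactly one input place and one output place, with arcs of weight one. We view it as a labeled directed graph with edges $p\xrightarrow{e}p'$. From now on, \emph{all state machines are strongly connected and have at least two places}. A state machine is \emph{binary deterministic} if every transition is labeled $a$ or $b$ and no place has two output transitions with the same label.

For $k\ge1$, let $S[k]$ be the state machine $S$ with $k$ tokens. Any two markings with $k$ tokens are reachable from each other, so the initial marking is irrelevant. We write $\C_k(w)$ for the estimate in $S[k]$.

A \emph{$k$-run} on $w$ is a firing sequence labeled $w$ in which the $k$ tokens have been given names, so that each follows its own path. A token \emph{reads} the labels on its path. Thus $\C_k(w)$ is the set of final markings of the $k$-runs on $w$.

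\section{C-Detectability}\label{se:det}

\begin{definition}[\cite{lan}]
Let $\Mc$ be a set of \emph{crucial markings} of an LPN. Call an observation $w$ \emph{clear} if
\[
\C(w)\cap\Mc\ne\emptyset\ \Rightarrow\ |\C(w)|=1 .
\]
The LPN is \emph{strongly} (\emph{weakly}) \emph{C-detectable} if there is $K$ such that, for every (some) infinite observation, all prefixes of length at least $K$ are clear. It is \emph{periodically strongly} (\emph{periodically weakly}) \emph{C-detectable} if there is $K$ such that, for every (some) infinite observation, one of any $K$ consecutive prefixes is clear. When all markings are crucial we drop the ``C''. \hfill$\diamond$
\end{definition}

We call $w$ \emph{locating} for $S[k]$ if $|\C_k(w)|=1$.

\begin{proposition}\label{pr:loc}
$S[k]$ is periodically weakly detectable iff it has a locating word.
\end{proposition}
\begin{IEEEproof}
(If) Let $M[\sigma\rangle M'$ with $w=\ell(\sigma)$ locating. Then $w\neq\eps$, since $m\ge2$. Choose $\sigma'$ leading from $M'$ back to $M$. By \eqref{eq:suffix}, the prefixes $\ell((\sigma\sigma')^i\sigma)$, $i\ge0$, of the observation of $(\sigma\sigma')^\omega$ are all locating.

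(Only if) Every clear observation is locating.
\end{IEEEproof}

The property also has a probabilistic meaning. Suppose that at each marking every enabled transition has a fixed positive probability. The resulting finite irreducible Markov chain traverses every finite path almost surely. Hence the observer learns the marking at some time with probability one if a locating word exists, and never otherwise.

\begin{lemma}\label{le:split}
Partition the tokens of a $k$-run on $w$ into groups of sizes $k_1,\dots,k_g$, and let $w_i$ be the subsequence of $w$ read by group $i$. Then every $\C_{k_i}(w_i)$ is nonempty, and
\[
\C_{k_1}(w_1)+\dots+\C_{k_g}(w_g)\subseteq\C_k(w).
\]
\end{lemma}
\begin{IEEEproof}
Group $i$ performs a $k_i$-run on $w_i$. Tokens do not interact, so it may perform any other $k_i$-run on $w_i$ at the same positions of $w$.
\end{IEEEproof}

Let $k\ge2$, and let one token move forever while the others stay idle. Since $|\C_{k-1}(\eps)|\ge2$, no prefix of this observation is locating. Thus $S[k]$ is neither strongly nor periodically strongly detectable, and only the weak types remain to be studied.

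\begin{definition}
The \emph{capacity} $\kappa(S)\in\mathbb N\cup\{\infty\}$ is the supremum of the $k$ for which $S[k]$ has a locating word, or $0$ if there is no such $k$. \hfill$\diamond$
\end{definition}

\begin{example}
Take two places with $p\xrightarrow{a}q$ and $q\xrightarrow{b}p$. Then $\C_k(a^k)=\{k\cdot q\}$, so the capacity is infinite. Now add the loops $q\xrightarrow{a}q$ and $p\xrightarrow{b}p$. Any letter locates a single token. However, one token can now read every word while the others stay idle, so the capacity is $1$. \hfill$\diamond$
\end{example}

\begin{theorem}\label{th:cap}
Let $S$ be a state machine with $m$ places and capacity $\kappa$. Then $S[k]$ is periodically weakly detectable iff $k\le\kappa$. If $\kappa$ is finite, every nonempty estimate of $S[k]$ contains markings that differ, in some place, by at least $\frac2m\lfloor k/(\kappa+1)\rfloor$ tokens.
\end{theorem}
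\begin{IEEEproof}
If $w$ is locating in Lemma~\ref{le:split}, so is every $w_i$. With Proposition~\ref{pr:loc}, this gives the first claim.

For the second, split the tokens of a run into $g=\lfloor k/(\kappa+1)\rfloor$ groups of size $\kappa+1$ and a remainder. The estimate of each such group contains two markings, which differ in at least two places. So some place $p$ shows a difference for at least $2g/m$ groups. Apply Lemma~\ref{le:split} twice, choosing in each group first the marking with more tokens in $p$ and then the other one.
\end{IEEEproof}

Thus either any number of tokens can be located exactly, or the error after every observation is of the order of the number of tokens. We show next that no algorithm can tell the two cases apart.

\section{Verifying C-detectability}\label{se:ver}
We define an auxiliary problem on automata with vector weights, translate it into detectability in two steps, and then derive all lower bounds from it.

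\subsection{Teams and the Digit Automaton}

\begin{definition}
A \emph{vector automaton} of dimension $d$ is $A=(Q,\Gamma,\Delta,Q_0,Q_f)$, with a finite set of states $Q$, a nonempty alphabet $\Gamma$, initial states $Q_0$, final states $Q_f$, and edges
\[
\Delta\subseteq Q\times\Gamma\times\{-1,0,1\}^d\times Q .
\]
The third component of an edge is its \emph{weight}. A \emph{team} for $x\in\Gamma^+$ is a nonempty finite list of accepting paths labeled $x$, repetitions allowed, whose weights add up to the zero vector at every position of $x$. The least size of a team for $x$ is $\tau(x)$, with $\tau(x)=\infty$ if there is none. \hfill$\diamond$
\end{definition}

Fix $A$. We build a partial deterministic automaton $D$ over the \emph{digits} $2,3,4$. Let $r=d+|\Delta|+|\Gamma|$, and fix an injective map $\gamma:\Gamma\cup\{\$\}\to\{2,4\}^r$, where $\$$ is a new letter. For $e\in\Gamma\cup\{\$\}$ and $v\in\{-1,0,1\}^r$, define the \emph{block}
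\[
\blk{e}{v}=\gamma(e)\,(3+v_1)\cdots(3+v_r).
\]
The first $r$ of its $2r$ positions are \emph{symbol positions}. For an edge $\delta$ of weight $v$, let
\[
\delta^+=(v,\mathbf 1_\delta,0),\qquad \delta^-=(0,-\mathbf 1_\delta,0)
\]
be vectors of length $r$, where $\mathbf 1_\delta\in\{0,1\}^\Delta$ is the unit vector of $\delta$.

The automaton $D$ has two \emph{terminal} states $z$ and $\bot$, without outgoing transitions. Its \emph{hubs} are the states in $Q$ and three new states $\iota,\pi,\nu$; the initial state is $\iota$. They are connected by blocks as follows.
\begin{itemize}
\item For $e\in\Gamma$, the block $\blk{e}{0}$ leads from $\iota$ and from $\pi$ to $\pi$.
\item For $\delta=(q,e,v,q')\in\Delta$, the block $\blk{e}{\delta^+}$ leads from $q$ to $q'$, and also from $\iota$ to $q'$ if $q\in Q_0$. The block $\blk{e}{\delta^-}$ leads from $\iota$ and from $\nu$ to $\nu$.
\item The block $\blk{\$}{0}$ leads from $\pi$ to $z$, and from each hub in $Q_f\cup\{\nu\}$ to $\bot$.
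\end{itemize}
The blocks leaving a hub are distinct and equally long. We spell them out along a prefix tree rooted at the hub, which makes $D$ deterministic. Finally, from every state of depth less than $r$ in such a tree, hubs included, the digit $3$ leads to $\bot$. We write $D(q,j)$ for the successor of $q$ under $j$. It is undefined for $j\notin\{2,3,4\}$.

Fix $k\ge1$. A \emph{joint path} consists of $k$ equally long paths of $D$ from $\iota$, called its \emph{members}. Its \emph{profile} is the sequence of the position-wise sums of their digits. A sequence is \emph{spoiled} if it is the profile of a joint path with a member ending in $\bot$. For $x=x_1\cdots x_n\in\Gamma^+$ let
\[
\hat x=\blk{x_1}{0}\cdots\blk{x_n}{0}\blk{\$}{0},
\]
and let $k\hat x$ be this sequence with every digit multiplied by $k$. The words $\hat x$ are exactly those that lead from $\iota$ to $z$. Call $x$ \emph{$k$-hard} if $2\tau(x)>k$.

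\begin{lemma}\label{le:digit}
\begin{enumerate}
\item Let $x$ be $k$-hard. If the profile of a joint path is a proper prefix of $k\hat x$, all members end in nonterminal states. If it is $k\hat x$, all members end in $z$.
\item Suppose that a member of a joint path ends in $z$. Then the profile has a spoiled prefix (possibly itself), or it equals $k\hat x$ for a $k$-hard $x$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) At a symbol position the sum is $2k$ or $4k$, so every member reads the digit of $\hat x$ there. Hence a terminal state can be entered only at the end of the last block.

Let the profile be $k\hat x$. Each member passes through $\pi$, passes through $\nu$, or follows an accepting path of $A$ labeled $x$. In every block the vectors of the members add up to zero. By the coordinates indexed by $\Delta$, the second and the third kind are equally numerous. By the first $d$ coordinates, the members of the third kind form a team, if there are any. This would give $k\ge2\tau(x)$. So all members are of the first kind and end in $z$.

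2) The member ending in $z$ reads some $\hat x$. Assume that no prefix of the profile is spoiled. Then no member reads $3$ at a symbol position. Nor do two members read $2$ and $4$ at the same symbol position, since we could stop there and change both digits to $3$. So all members agree at the symbol positions. Each of them therefore finishes with $\blk{\$}{0}$, and ends in $z$ rather than $\bot$. Thus all read $\hat x$, and the profile is $k\hat x$.

Suppose that $2\tau(x)\le k$, and take a smallest team for $x$. For each of its paths $\delta_1\cdots\delta_n$, replace two members by the paths reading
\[
\blk{x_1}{\delta_1^\pm}\cdots\blk{x_n}{\delta_n^\pm}\blk{\$}{0},
\]
one with all signs $+$ and one with all signs $-$. Altogether the profile is unchanged, and the new members end in $\bot$. This contradicts the assumption, so $x$ is $k$-hard.
\end{IEEEproof}

\subsection{Construction of the State Machine}
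We first build a binary deterministic machine $H$. Each of its places has a \emph{height} between $0$ and $6$.
\begin{itemize}
\item \emph{Ladder.} There are places $u_0,\dots,u_6$, where $u_i$ has height $i$. The transitions are $u_i\xrightarrow{a}u_{i+1}$ for $0\le i\le5$, $u_i\xrightarrow{b}u_{i-1}$ for $1\le i\le5$, and $u_0\xrightarrow{b}u_0$.
\item \emph{Ascents.} Every state of $D$ is a place of height $0$. For each nonterminal state $q$ there are new places $q^j$ of height $j$, $1\le j\le5$, with
\[
q\xrightarrow{a}q^1\xrightarrow{a}\cdots\xrightarrow{a}q^5\xrightarrow{a}u_6 .
\]
\item \emph{Descents.} A descent is a chain of $b$-transitions through new \emph{inner} places. Along it, the height drops by one per step until it is $0$ and then stays $0$. A descent of length $6$ leads from $u_6$ to $\iota$. From $q^j$, a descent of length $j+2$ leads to $D(q,j)$ if this is defined. Otherwise a descent of length $j+1$ leads to $\bot$.
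\item \emph{Exits.} Every inner place of height $i$ has an $a$-transition to $u_{i+1}$. Also $\bot\xrightarrow{a}u_1$.
\item \emph{Target.} There is a place $z'$ of height $1$, with $z\xrightarrow{a}z'$, $z'\xrightarrow{b}z$ and $z'\xrightarrow{a}u_2$.
\end{itemize}
We keep only the places reachable from $u_6$, which include $z$ and the ladder. Every place leads to $u_6$ by $a$-transitions, so $H$ is strongly connected. The following properties are immediate.
\begin{itemize}
\item[(H1)] Every place other than $u_6$ has an $a$-transition, which raises the height by one. The place $u_6$ has none, and it is the only place of height $6$.
\item[(H2)] Every place of positive height has a $b$-transition. Every $b$-transition changes height $i$ to $\max(i-1,0)$. States of $D$ have no $b$-transition.
\end{itemize}

A token that starts in a nonterminal state $q$ and reads $a^j$, $0\le j\le6$, can go on to read $b^t$ iff $t\le j+\beta(q,j)$. Here the \emph{bonus} is
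\begin{equation}\label{eq:bonus}
\beta(q,j)=\begin{cases}
0&\text{if $j\in\{0,6\}$,}\\
2&\text{if $D(q,j)$ is defined,}\\
1&\text{otherwise.}
\end{cases}
\end{equation}
In particular $\beta(q,1)=\beta(q,5)=1$.

\begin{lemma}\label{le:round}
Let all $k$ tokens be in nonterminal states of $D$. If they read $a^sb^t$, then $t\le s+2k$. If $t<s+2k$, some token does not visit $z$ while they do so. They can read $a^sb^{s+2k}$ exactly by each making one step of $D$, with digits that add up to $s$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:bonus}, a token reads at most two more $b$'s than $a$'s. Equality holds iff it moves from its state $q$ to $D(q,j)$, where $j$ is its number of $a$'s. This is also its only way of reaching $z$. Now sum over the tokens.
\end{IEEEproof}

In other words, $a^sb^{s+2k}$ advances a joint path by one step and reveals only the sum of the digits. If $k\hat x=s_1\cdots s_l$, define
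\[
W_k(x)=b^{6k}\;a^{s_1}b^{s_1+2k}\cdots a^{s_l}b^{s_l+2k}.
\]

\begin{lemma}\label{le:forw}
If $x$ is $k$-hard, then $H$ has a $k$-run on $a^{6k}W_k(x)$ from $k\cdot u_0$, and every $k$-run on this word ends in $k\cdot z$.
\end{lemma}
\begin{IEEEproof}
By (H1), every run is in $k\cdot u_6$ after $a^{6k}$. A token there can read at most six $b$'s, so the run is in $k\cdot\iota$ after $b^{6k}$. By induction, using Lemmas~\ref{le:round} and~\ref{le:digit}.1, it then follows a joint path with profile $k\hat x$ and ends in $k\cdot z$. One such run lets all tokens start in $u_0$ and follow $\hat x$.
\end{IEEEproof}

The converse has to cover every possible interleaving of the tokens. The idea is that any departure from lockstep has an alternative explanation in which a token takes an exit. That token can stay on the ladder until all tokens meet in $u_6$ again.

\begin{lemma}\label{le:back}
Let $w$ be an observation of $H[k]$ that has no factor $W_k(x)$ with $x$ $k$-hard. Then there is a $k$-run on $w$ from $k\cdot u_0$ in which some token never visits $z$.
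\end{lemma}
\begin{IEEEproof}
Fix any $k$-run $\rho$ on $w$. Define
\[
\lambda(\eps)=0,\quad\lambda(va)=\lambda(v)+1,\quad\lambda(vb)=\max(\lambda(v)-1,0).
\]
By (H1) and (H2), the total height of the tokens after any run on $v$ is at least $\lambda(v)$. Call the run \emph{tight} if equality holds. A run that ends with total height $0$ is always tight.

Call a prefix $v$ of $w$ \emph{safe} if it has a tight run from $k\cdot u_0$ with a \emph{marked} token that has never visited $z$, such that at the end either the marked token is in $\{u_0,\dots,u_5\}$ or all tokens are in $u_6$. The empty prefix is safe, and we are done if $w$ is safe. Given a safe $v\ne w$, we find either a longer safe prefix or the required run on $w$.

\smallskip
\emph{Case 1: the marked token is in $\{u_0,\dots,u_5\}$.}
If the next letter is $a$, give it to an unmarked token outside $u_6$ if there is one, and otherwise to the marked token. If it is $b$, give it to a token of positive height if there is one, and otherwise to the marked token, which loops in $u_0$. These moves exist by (H1) and (H2), and they keep the run tight. The marked token stays on the ladder and enters $u_6$ only if all the others are there. So the next prefix is safe.

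\smallskip
\emph{Case 2: all tokens are in $u_6$.}
Then $\lambda(v)=6k$, so $\rho$ is also in $k\cdot u_6$ after $v$. As all tokens are in the same place, the marked token may take the role of any token in a continuation. If some token of $\rho$ avoids $z$ after $v$, we continue as $\rho$ does and are done. So assume that
\begin{equation}\label{eq:all}
\text{every token of $\rho$ visits $z$ after $v$.}
\end{equation}
Write the rest of $w$ in maximal powers as $b^{t_0}a^{s_1}b^{t_1}a^{s_2}b^{t_2}\cdots$, where only the last $t_i$ may be zero. Then $1\le t_0\le6k$.

Suppose that $t_0<6k$. By \eqref{eq:all}, an $a$ follows $b^{t_0}$. Give $\min(t_0,5)$ of the $b$'s to the marked token and the rest, at most $6(k-1)$, to the others. The marked token is then in an inner place, and it takes the exit with the following $a$. The run is tight. The exit leads to $u_6$ only if $t_0=1$, and then all tokens are in $u_6$. So $vb^{t_0}a$ is safe.

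Now let $t_0=6k$, so that $\rho$ reaches $k\cdot\iota$. Call the round $a^{s_i}b^{t_i}$ \emph{regular} if $t_i=s_i+2k$ and all tokens of $\rho$ begin it in nonterminal states of $D$. Let $i\ge0$ be maximal such that rounds $1,\dots,i$ are regular. By Lemma~\ref{le:round}, $\rho$ follows a joint path with profile $s_1\cdots s_i$ during these rounds.

\smallskip
\emph{Case 2a: a prefix of $s_1\cdots s_i$ is spoiled.}
Use Lemma~\ref{le:round} to follow a joint path that spoils it, with the marked token ending in $\bot$. This token avoids $z$, and the total height is $0$. Either $w$ ends here and we are done, or the next letter is $a$. That letter takes the marked token to $u_1$ and gives a safe prefix.

\smallskip
\emph{Case 2b: no prefix of $s_1\cdots s_i$ is spoiled.}
Follow $\rho$ to the end of round $i$. No token is in $\bot$. None is in $z$ either, by Lemma~\ref{le:digit}.2 and the assumption on $w$. So all are in nonterminal states, and none has visited $z$ since $v$. By \eqref{eq:all} there is a next round $a^sb^t$ with $s\ge1$. If $s=6k$, the prefix that ends with $a^s$ is safe.

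Let $0<s<6k$. The round is not regular, so $t<s+2k$. By Lemma~\ref{le:round} and \eqref{eq:all}, $t\ge1$ and another $a$ follows. In $\rho$ the tokens read $j_1,\dots,j_k$ of the $s$ letters $a$. With $B$ the sum of their bonuses, we have $t\le s+B$. We claim that the $a$'s can be distributed so that this inequality still holds and some token satisfies
\begin{equation}\label{eq:choice}
1\le j\le5,\ \text{ and its bonus is $1$ or $t<s+B$.}
\end{equation}

If some bonus is $1$, that token will do. If all bonuses are $2$, any token will do, because $t<s+2k$. Otherwise all $j$'s lie in $\{0,2,3,4,6\}$ and at least one is $0$ or $6$. Since $0<s<6k$, they are not all equal. Move one $a$ from a token with the largest $j$ to a token with the smallest. One of these two had $j\in\{0,6\}$, so their bonuses added up to at most $2$. Both now have $1\le j\le5$, so $B$ has not decreased. The token that had $j\in\{0,6\}$ now has $j\in\{1,5\}$ and bonus $1$. This proves the claim.

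Let the marked token be the one in \eqref{eq:choice}. After $a^s$, the descents of the tokens offer $s+B$ steps in total. Perform the first $t$ of them in this order:
\begin{enumerate}
\item the first step of the marked token;
\item all other steps that lower a height;
\item the remaining steps of the unmarked tokens;
\item the remaining steps of the marked token, of which there is at least one.
\end{enumerate}
The total height becomes $\max(s-t,0)$, so the run is tight. The marked token has begun its descent. It completes it only if $t=s+B$, and then its bonus is $1$. So it is in an inner place of height at most $4$, or in $\bot$. The following $a$ takes it to one of $u_1,\dots,u_5$, which gives a safe prefix.
\end{IEEEproof}

It remains to give each token a hidden bit that only a visit to $z$ erases. The machine $S_A$ has the place $z$ and two places $(p,0),(p,1)$ for every other place $p$ of $H$. Each transition $p\xrightarrow{e}p'$ with $p\ne z$ gives $(p,i)\xrightarrow{e}(p',i)$ for $i=0,1$, where $(z,i)$ means $z$. The one exception is the loop in $u_0$, which gives $(u_0,i)\xrightarrow{b}(u_0,1-i)$. The transition leaving $z$ is $z\xrightarrow{a}(z',0)$.

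We keep the places reachable from $z$, which include $(u_0,0)$ and $(u_0,1)$. Every place leads to $z$. So $S_A$ is strongly connected and binary deterministic, and it is computable from $A$ in polynomial time. Paths of $S_A$ project to paths of $H$, and every path of $H$ from $u_0$ lifts to $S_A$ from either copy of $u_0$.

\begin{theorem}\label{th:sim}
For every vector automaton $A$ and every $k\ge1$, the following are equivalent.
\begin{enumerate}
\item Some $x\in\Gamma^+$ satisfies $2\tau(x)>k$.
\item Some observation of $S_A[k]$ has the estimate $\{k\cdot z\}$.
\item $S_A[k]$ is weakly detectable.
\item $S_A[k]$ is periodically weakly detectable.
\end{enumerate}
Moreover, every locating word of $S_A[k]$ has a factor $W_k(x)$ with $2\tau(x)>k$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{le:forw}, with lifting and projection, gives 1)$\Rightarrow$2). For 2)$\Rightarrow$3), continue the observation with $(ab)^\omega$. Since $z$ has no $b$-transition, the estimates alternate between $\{(k-1)\cdot z+(z',0)\}$ and $\{k\cdot z\}$. The implication 3)$\Rightarrow$4) holds by definition.

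Let $w$ be an observation without a factor as in the last claim. Lift the run given by Lemma~\ref{le:back}. The path of the token that avoids $z$ has two lifts, which end in different places $(p,0)$ and $(p,1)$. Keeping the other tokens fixed, we obtain two markings in $\C_k(w)$. This proves the last claim and, by Proposition~\ref{pr:loc}, 4)$\Rightarrow$1).
\end{IEEEproof}

One of the two markings just found has a token in a place $(p,1)$. Hence, if 1) fails, no observation is clear for the crucial set
\[
\Mc=\Big\{M\ \Big|\ \sum\nolimits_p M((p,1))\ge1\Big\}.
\]
Locating words are clear for every crucial set. So 3) and 4) may be replaced by the corresponding types of C-detectability with respect to this single linear constraint, which does not depend on $k$.

\subsection{Verification for All Numbers of Tokens}

\begin{theorem}\label{th:main}
From a two-counter machine one can compute, in polynomial time, a binary deterministic state machine $S$ with the following property. If the computation has length $\theta$, $1\le\theta\le\infty$, then $S[k]$ is weakly detectable iff it is periodically weakly detectable iff $k\le2\theta+1$.
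\end{theorem}
\begin{IEEEproof}
Let $\Gamma$ be the set of rules. The \emph{$i$-effect} of a rule is $1$ for $\mathrm{inc}_i$, $-1$ for $\mathrm{dec}_i$, and $0$ otherwise. Let $A$ be the disjoint union of six \emph{checkers}.

The \emph{control checker} has only zero weights. It accepts the words that are not sequences of consecutive rules from the initial location. Each other checker owns one of five coordinates and has weight zero in the others. It is the disjoint union of a \emph{leader} and a \emph{helper}, which we describe by the weights along their accepting paths. Helpers ignore the letters they read.
\begin{itemize}
\item \emph{Length checker.} The leader emits $1$ at every position. The helper emits a sequence in $0^*(-1)0^*$.
\item \emph{Zero checker} for $i=1,2$. The leader guesses a position that holds a $\mathrm{zero}_i$ rule. It emits the $i$-effects before that position, $-1$ at it, and $0$ afterwards. The helper emits a sequence in $0^*(-1)0^*$ or in $0^*(-1)0^*1\,0^*$.
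\item \emph{Decrement checker} for $i=1,2$. The leader guesses a position that holds a $\mathrm{dec}_i$ rule. It emits the $i$-effects before that position and $0$ from it on. The helper emits a sequence in $0^*(-1)0^*1\,0^*$.
\end{itemize}
The coordinates are disjoint, so a smallest team uses one checker only. Helpers alone form no team: at the first position where one of them has a nonzero weight, the sum is negative.

Let $x$ be a nonempty prefix of the computation. The control checker rejects it. In a zero checker, each leader has total weight $-1$ and each helper at most $0$. In a decrement checker, each leader has positive total weight and each helper has total $0$. So these checkers have no team. In the length checker, each leader needs exactly $|x|$ helpers. Hence $\tau(x)=|x|+1$.

Let $x\in\Gamma^+$ be any other word. Let $x'$ be its longest prefix that is a prefix of the computation, and let $e$ be the next rule in $x$. If $e$ does not start in the location reached by $x'$, the control checker gives $\tau(x)=1$. Otherwise $e$ is a $\mathrm{zero}_i$ rule with counter $i$ positive, or a $\mathrm{dec}_i$ rule with counter $i$ zero. Let the corresponding leader guess the position of $e$. All partial sums of its weights are nonnegative, and in the second case the total is $0$. So each $-1$ can be matched with an earlier $1$ of its own, and in the second case no $1$ is left over. One helper for each $1$ completes a team. Hence $\tau(x)\le|x'|+1\le\theta+1$.

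It follows that $\sup_x\tau(x)=\theta+1$. Take $S=S_A$ and apply Theorem~\ref{th:sim}.
\end{IEEEproof}

\begin{corollary}\label{co:und}
For binary deterministic state machines $S$, each of the following problems is $\Pi^0_1$-complete, and so undecidable.
\begin{enumerate}
\item Is $S[k]$ weakly detectable for all $k$?
\item Is $S[k]$ periodically weakly detectable for all $k$?
\item Are there observations $w_k$ of $S[k]$ such that the diameter of $\C_k(w_k)$ is $o(k)$ as $k\to\infty$?
\end{enumerate}
No computable function of the number of places bounds the finite capacities in this class.
\end{corollary}
\begin{IEEEproof}
For each $k$ the system is finite and both properties are decidable, so 1) and 2) are in $\Pi^0_1$. Theorem~\ref{th:main} gives hardness. By Theorem~\ref{th:cap}, 3) is equivalent to 2). A computable bound $f(m)$ would decide 2) by a test of $S[f(m)+1]$.
\end{IEEEproof}

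Consequently, no effectively checkable condition on the net structure is both necessary and sufficient for these properties, in any class of nets that contains the binary deterministic state machines.

\subsection{Verification for a Given Number of Tokens}
For one token on a binary deterministic machine, a singleton estimate stays a singleton. Both weak types then amount to the existence of a locating word, which is decidable in polynomial time \cite{tc,bfrs}. A second token changes the picture.

\begin{theorem}\label{th:cx}
Weak and periodically weak detectability of $S[k]$ are PSPACE-complete for each fixed $k\ge2$. They are EXPSPACE-complete if $k$ is part of the input, in unary or in binary. The lower bounds hold for binary deterministic machines.
\end{theorem}
\begin{IEEEproof}
(Upper bounds) There are at most $\min(m^k,(k+1)^m)$ markings. An estimate can be stored and updated in space polynomial in this number and the size of $S$. For the periodic type, guess a locating word letter by letter. The weak type holds iff some singleton estimate can be reached and then revisited through singletons only, which is guessed in the same way. Now apply \cite{savitch}.

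(Fixed $k$) Regard a nondeterministic automaton as a vector automaton with zero weights. Then $\tau(x)$ is $1$ if $x$ is accepted and $\infty$ otherwise. For $k\ge2$, the conditions of Theorem~\ref{th:sim} hold iff some nonempty word is rejected.

(Unary $k$) Fix a deterministic Turing machine that works in exponential space, and an input $y$. Choose $n\ge2$, polynomial in $|y|$, so that every configuration is a word of exactly $2^n$ letters over an alphabet $\Gamma$. It begins with a separator $\#$, and the state is attached to the scanned cell. Let a halting configuration repeat forever, and let $h=h_1h_2\cdots$ be the concatenation of the configurations on $y$. Its first $2^n+1$ letters are $\#$, the input with the initial state, blanks, and $\#$. There is a fixed function $\varphi$ with $h_{i+2^n}=\varphi(h_{i-1},h_i,h_{i+1})$ for $i\ge2$.

Call $x\in\Gamma^+$ \emph{good} if it is a prefix of $h$ that contains the accepting state. A good word exists iff $y$ is accepted. A word $x$ fails to be good iff one of the following holds:
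\begin{enumerate}
\item it does not contain the accepting state;
\item it differs from $h$ at one of the first $2^n+1$ positions;
\item $x_{i+2^n}\ne\varphi(x_{i-1},x_i,x_{i+1})$ for some $2\le i\le|x|-2^n$.
\end{enumerate}
A nondeterministic automaton of polynomial size, the \emph{leader}, can recognize these words if it may \emph{tick} at positions of its choice and is told of an \emph{overflow} at every $2^n$-th tick. For 2) it ticks from position $2$ on. For 3) it stores three letters and ticks from position $i+1$ on.

We supply this timer through weights with coordinates $c_1,\dots,c_{n+1},c'_1,\dots,c'_n$. The leader emits $1$ in $c_1$ when it ticks. It guesses the overflows, and emits $-1$ in $c_{n+1}$ exactly at those positions. For $1\le j\le n$, a separate component stores a bit, initially $0$, and accepts every word. At each position it may flip its bit. It then emits $-1$ in $c_j$, and also $1$ in $c_{j+1}$ if the flip is from $1$ to $0$. At the first position, the leader additionally emits $1$ in every $c'_j$, and component $j$ emits $-1$ in $c'_j$. All other weights are zero. Let $A$ be the disjoint union of these $n+1$ automata.

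By the coordinates $c'_j$, a team has equally many paths in each of them. So a team of size at most $n+1$ has exactly one in each. For such paths, the coordinates $c_j$ are balanced iff the bits count the ticks modulo $2^n$ and the leader guesses the overflows correctly. Hence $\tau(x)\le n+1$ iff $x$ is not good. With $k=2(n+1)$, the conditions of Theorem~\ref{th:sim} hold iff $y$ is accepted.
\end{IEEEproof}

\begin{corollary}
For every $n\ge1$ there are a binary deterministic machine $S$ of size polynomial in $n$ and a number $k=O(n)$ such that $S[k]$ is weakly detectable, but every locating word has length at least $2^{2^n}$. Its observer has at least $2^{2^n}$ states.
\end{corollary}
\begin{IEEEproof}
Apply the last reduction to a Turing machine that, on an input of length $n$, counts through all strings of $2^n$ bits and then accepts. Every good word has length at least $2^{2^n}$. By the last claim of Theorem~\ref{th:sim}, so has every locating word. The prefixes of a shortest locating word have pairwise distinct estimates, and these are states of the observer.
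\end{IEEEproof}

These machines have no unobservable transitions, so the BRG is the reachability graph. The bound therefore applies to the observer used in \cite{lan}.

\section{Conclusions and future work}\label{se:con}
We have studied weak and periodically weak C-detectability of strongly connected state machines when observation starts at an unknown reachable marking. Verification for all numbers of tokens is undecidable, and with all markings crucial, verification for a given number is EXPSPACE-complete. Neither result needs synchronization, token creation, unobservable transitions, or nondeterminism of a single token. It is enough that the observer does not know which token has moved.

The construction depends on many transitions sharing a label. A natural next step is to find restrictions on the labeling under which the capacity becomes computable. Another is periodically strong C-detectability for all numbers of tokens when the crucial set is a proper subset, which we have not treated.

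\begin{thebibliography}{99}
\bibitem{shu} S.~Shu, F.~Lin, and H.~Ying, ``Detectability of discrete event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~12, pp.~2356--2359, 2007.
\bibitem{zhang} K.~Zhang, ``The problem of determining the weak (periodic) detectability of discrete event systems is PSPACE-complete,'' \emph{Automatica}, vol.~81, pp.~217--220, 2017.
\bibitem{my} T.~Masopust and X.~Yin, ``Deciding detectability for labeled Petri nets,'' \emph{Automatica}, vol.~104, 2019. arXiv:1802.02087.
\bibitem{zg} K.~Zhang and A.~Giua, ``On detectability of labeled Petri nets and finite automata,'' \emph{Discrete Event Dyn. Syst.}, vol.~30, no.~3, pp.~465--497, 2020.
\bibitem{lan} H.~Lan, Y.~Tong, J.~Guo, and C.~Seatzu, ``Verification of C-detectability using Petri nets,'' arXiv:1903.07827, 2019.
\bibitem{tc} N.~F. Travers and J.~P. Crutchfield, ``Exact synchronization for finite-state sources,'' \emph{J. Stat. Phys.}, vol.~145, 2011.
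\bibitem{bfrs} M.~V. Berlinkov, R.~Ferens, A.~Ryzhikov, and M.~Szyku{\l}a, ``Synchronization of strongly connected partial DFAs and prefix codes,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol.~28, no.~2, 2026. arXiv:2101.05057.
\bibitem{pop} N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert, and A.~A. Godbole, ``Controlling a population,'' \emph{Log. Methods Comput. Sci.}, vol.~15, no.~3, 2019. arXiv:1807.00893.
\bibitem{jancar} P.~Jan\v{c}ar, ``Undecidability of bisimilarity for Petri nets and some related problems,'' \emph{Theor. Comput. Sci.}, vol.~148, no.~2, pp.~281--301, 1995.
\bibitem{hirshfeld} Y.~Hirshfeld, ``Petri nets and the equivalence problem,'' in \emph{Computer Science Logic (CSL 1993)}, LNCS 832. Springer, 1994.
\bibitem{abht} S.~Almagor, U.~Boker, P.~Hofman, and P.~Totzke, ``Parametrized universality problems for one-counter nets,'' in \emph{Proc. CONCUR}, 2020. arXiv:2005.03435.
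\bibitem{ms} A.~J. Mayer and L.~J. Stockmeyer, ``The complexity of word problems---this time with interleaving,'' \emph{Inf. Comput.}, vol.~115, no.~2, pp.~293--311, 1994.
\bibitem{mymod} T.~Masopust and X.~Yin, ``Complexity of detectability, opacity and A-diagnosability for modular discrete event systems,'' \emph{Automatica}, vol.~101, pp.~290--295, 2019.
\bibitem{minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{meyer} A.~R. Meyer and L.~J. Stockmeyer, ``The equivalence problem for regular expressions with squaring requires exponential space,'' in \emph{Proc. 13th Symp. Switching and Automata Theory}, 1972, pp.~125--129.
\bibitem{savitch} W.~J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Comput. Syst. Sci.}, vol.~4, no.~2, pp.~177--192, 1970.
\bibitem{murata} T.~Murata, ``Petri nets: Properties, analysis and applications,'' \emph{Proc. IEEE}, vol.~77, no.~4, pp.~541--580, 1989.
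\end{thebibliography}

\end{document}
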